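\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Controlling two or more generic scallops in Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scallop has a single hinge and cannot swim at zero Reynolds number, but two scallops can move by means of each other's flow. We determine where they can go. We consider $N\ge2$ identical scallops in an unbounded three-dimensional fluid governed by the full Stokes equations. Each consists of two smooth rigid valves joined by dragless arms. For valves of generic shape, in the sense of Baire category, the system is controllable at every collision-free configuration: any collision-free motion can be tracked, and two active hinges suffice to steer all positions and orientations. For valves that are generic among those with the mirror symmetries of Purcell's scallop, the reachable sets are exactly the connected sets of configurations on which the symmetry common to all scallops is constant. No slenderness, diluteness or alignment is assumed. For generic valves without symmetry we also find the cost of control. From a fixed configuration, reaching in time $T$ a distant target that is connected to it and bounded away from contact takes an energy of order $(\ell+\rho^4)^2/T$, where $\ell$ is the largest displacement and $\rho$ is the distance between the two closest scallops of the target.
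\end{abstract}

\maketitle

\section{Introduction}

A body that deforms back and forth along one sequence of shapes makes no progress in a fluid without inertia. This is the scallop theorem of Purcell \cite{Purcell}, named after its simplest instance, two rigid valves and one hinge. Among the many ways around it \cite{Lauga}, one changes neither the fluid nor the swimmer: add a second scallop. Lauga and Bartolo \cite{LB} and Alexander and Yeomans \cite{AY} showed that distant dumb-bells oscillating out of phase do move, and it was found in \cite{LB} that the separation of a collinear pair can grow like the fourth root of time.

Zoppello, Morandotti and Bloomfield-Gad\^elha \cite{ZMB} turned this effect into a question of control: can units that are individually non-controllable be steered, as a group, between prescribed configurations? They treated two planar scallops, nearly straight and nearly parallel, with a resistive force approximation of the coupling, and computed the displacement generated by a Lie bracket. Related studies concern pairs of three-link swimmers \cite{AZN} and particles driven from outside \cite{WIGM,ZSM}. For the full Stokes equations, global controllability is known for single swimmers with several internal degrees of freedom, such as linked spheres \cite{ADHLM} or a body with four generic deformation modes \cite{LM}. In those cases, invariance under rigid motions reduces the problem to a rank computation at one point. When relative positions matter, as they do near a wall, asymptotics and analyticity give local controllability at almost every configuration \cite{AG,GVG}. This leaves room for invariant hypersurfaces, and so does not decide which configurations can be joined. A group of scallops presents the same difficulty.

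Here we answer the question of \cite{ZMB} for the full Stokes equations, for any number $N\ge2$ of identical scallops, and for a generic smooth shape of the valves. Theorem~\ref{main} gives the reachable set of every collision-free configuration. Apart from collisions, the only obstruction is a reflection or half-turn that preserves each of the scallops. Theorem~\ref{cost} gives the least energy needed to reach a distant target, up to constant factors, for generic valves without symmetry and targets away from contact. The fourth-root law of \cite{LB} cannot be beaten by any stroke, but it constrains only the closest pair. The remaining cost is that of ordinary swimming.

The proof avoids computing any bracket. We show that, for generic valves, a relation among the brackets would survive the growth of thin stalks carrying small beads. A bead on each valve of one scallop then produces a singularity that no such relation can absorb. The use of analyticity in the shape follows \cite{LM,GVG}. Contradicting a finite-rank property through a second variation is in the spirit of Henry \cite{Henry}. The negligibility of thin sets is classical \cite{RT}, and analytic continuation in the size of a small inclusion is an idea of Lanza de Cristoforis \cite{Lanza}.

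\section{The model}

Let $R_\alpha$ be the rotation by the angle $\alpha$ about the third axis of $\R^3$, which is the hinge axis. Let $m_2$ and $m_3$ be the reflections that reverse the second and the third coordinate. We fix a subgroup
\[
\Gamma\subset\{I,m_2,m_3,m_2m_3\},
\]
which collects the symmetries imposed on the scallop. For $\gamma\in\Gamma$ define $\kappa(\gamma)=\pm1$ by $\gamma R_\alpha=R_{\kappa(\gamma)\alpha}\gamma$. A pair of sets $(A^+,A^-)$ is \emph{symmetric} if $\gamma A^\pm=A^{\pm\kappa(\gamma)}$ for all $\gamma\in\Gamma$. A pair of maps or vector fields is symmetric if $\gamma\psi^\pm=\psi^{\pm\kappa(\gamma)}\gamma$. Operations on pairs are understood componentwise.

Fix a symmetric pair of points $b^\pm\ne0$ and an open interval $J$ with $\bar J\subset(0,2\pi)$. A \emph{design} is a symmetric pair $K=(K^+,K^-)$ of valves such that:
\begin{itemize}
\item $K^\pm$ is the closure of a bounded connected $C^\infty$ domain, and its complement is connected;
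\item $0\notin K^\pm$, and $b^\pm$ is an interior point of $K^\pm$;
\item for every $\sigma\in\bar J$ the two sets $R_{\pm\sigma/2}(K^\pm\cup[0,b^\pm])$ meet only at $0$.
\end{itemize}
The union of these two sets is the scallop with opening angle $\sigma$. As in \cite{ADHLM}, the arms $[0,b^\pm]$ exert no drag. Purcell's scallop has the full group $\Gamma$, with $K^+=K^-$ a rod along the first axis that stops just short of the hinge. With the $C^\infty$ topology of their boundaries, the designs form a Baire space. A property is \emph{generic} if it holds on a residual subset, which is in particular dense.

A configuration of $N$ scallops is a point $q=(g_i,\sigma_i)_{i\le N}$ of $(SE(3)\times J)^N$ for which the scallops, arms included, are pairwise disjoint. These points form an open set $Q_N$. The $i$-th hinge is at $x_i=g_i(0)$. The valve with label $\nu=(i,\pm)$ is $p_\nu K^\pm$, where $p_\nu=g_iR_{\pm\sigma_i/2}$. The fluid has unit viscosity and fills the complement $\Omega$ of the valves, which is connected.

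It will be useful to allow a strain at infinity. Let $\mathbb S$ be the space of symmetric traceless matrices. A \emph{generalized velocity} is a vector $a=(\dot q,E)\in T_qQ_N\oplus\mathbb S$. It assigns to each valve the affine field
\[
v_a^\nu(x)=\dot p_\nu(p_\nu^{-1}x)-Ex .
\]
Let $H$ be the Hilbert space of divergence-free fields $u\in L^6(\R^3)$ with $\nabla u\in L^2$, with product $\langle u,w\rangle=\int\nabla u:\nabla w$. Let $u_a$ be the element of least norm that equals $v_a^\nu$ almost everywhere on each valve $\nu$. Then $u_a+Ex$ is the Stokes flow with no slip on the moving valves. It is analytic in $\Omega$ and smooth up to the boundary \cite{Galdi}. The grand resistance matrix is the positive definite form
\begin{equation}\label{R}
\cR(a,b)=\langle u_a,u_b\rangle .
\end{equation}
We write $\cR(K,q)$ for this matrix when the design and the configuration vary. Formula \eqref{R} makes sense for arbitrary disjoint compact valves.

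Finally, $O(z)=(I+z\otimes z/|z|^2)/(8\pi|z|)$ is the Oseen tensor, and $G(x,x')$ is the Stokes Green function of $\Omega$ with no-slip conditions.

\section{The equations of motion}

\subsection{The control system}

Let $V\subset T_qQ_N$ be the space of velocities with $\dot\sigma_1=\dots=\dot\sigma_N=0$. Every scallop is free of net force and torque exactly when $\cR(\dot q,\xi)=0$ for all $\xi\in V$. Since $\cR$ is positive definite, this is the driftless system
\begin{equation}\label{sys}
\dot q=\sum_{i=1}^N\dot\sigma_i\,X_i(q),
\end{equation}
where $X_i$ is defined by $d\sigma_j(X_i)=\delta_{ij}$ and $\cR(X_i,V)=0$. The controls are the hinge rates $\dot\sigma_i$, and trajectories are required to stay in $Q_N$. The fields $X_i$ are analytic, by Lemma~\ref{thin} below, and their brackets take values in $V$.

We use two classical facts \cite{AS}. By Nagano's theorem, the rank of the Lie algebra generated by analytic fields is constant along trajectories. By the Chow--Rashevskii theorem, if this rank is full at every point of a manifold, then any two points of a connected open set are joined by a trajectory in that set, and nearby points are joined by short trajectories.

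\subsection{Conserved symmetries}

The symmetries shared by all the scallops form the group of isometries
\[
\Gamma_q=\bigcap_{i=1}^N g_i\Gamma g_i^{-1}.
\]
This group is constant along trajectories. Indeed, let $\gamma\in\Gamma_q$ and $\gamma_i=g_i^{-1}\gamma g_i$. The map $(g_i',\sigma_i')\mapsto(\gamma g_i'\gamma_i,\sigma_i')$ moves all the valves by $\gamma$ and keeps the angles. It therefore preserves each $X_i$, and its fixed set, which contains $q$, is invariant. So $\Gamma_q$ cannot shrink, and by time reversal it cannot grow.

Let $\Sigma(q)$ be the connected component of $q$ in $\{q'\in Q_N:\Gamma_{q'}=\Gamma_q\}$. It is an open subset of $\prod_i(Zg_i\times J)$, where $Z$ is the centralizer of $\Gamma_q$ in $SE(3)$. Its tangent vectors are $\Gamma_q$-\emph{invariant}, meaning that their boundary data, and hence their flows, are invariant under $\Gamma_q$. Its dimension is $7N$, $4N$, $3N$ or $2N$ according to whether $\Gamma_q$ is trivial, generated by a reflection, generated by a half-turn, or of order four.

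\begin{theorem}[Controllability]\label{main}
For each $\Gamma$ there is a residual set $\cG$ of designs such that the following holds for every $K\in\cG$, every $N\ge2$ and every $q\in Q_N$.

(i) The Lie algebra generated by $X_1,\dots,X_N$ spans $T_q\Sigma(q)$ at $q$. The set reachable from $q$ is exactly $\Sigma(q)$. Every continuous path in $\Sigma(q)$ is a uniform limit of trajectories with the same endpoints.

(ii) If $|\Gamma_q|=|\Gamma|$, the same is true using $X_1$ and $X_2$ alone, with $\Sigma(q)$ replaced by the component of $q$ in its slice where $\sigma_3,\dots,\sigma_N$ are constant.
\end{theorem}

If $\Gamma$ is trivial, $\Sigma(q)$ is a whole component of $Q_N$, and two hinges steer all $6N$ positions and orientations. Tracking a path with constant angles shows that arbitrarily small strokes suffice.

The geometry of \cite{ZMB} corresponds to the full group $\Gamma$, with all the scallops lying in one plane. For a generic design, all their planar positions and orientations are then controllable, unless their bisectors lie on a common line. In that case they stay on the line, and their positions along it are controllable.

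The next two sections prove Theorem~\ref{main}.

\section{Dependence on the design}

We write $A_\eta$ for the open $\eta$-neighborhood of a set $A$. Deformations $\psi$ are symmetric pairs of maps, considered on a fixed large ball.

\subsection{Deformations and thin stalks}

\begin{lemma}\label{thin}
Fix $q$ and a pair $L$ of compact sets whose $2N$ copies $p_\nu L^\pm$ are disjoint.

(i) For every pair of compact sets $K'\subset L$, the map $(\psi,q')\mapsto\cR(\psi K',q')$, with $\psi\in C^2$, has a bounded holomorphic extension to a complex neighborhood of $(\id,q)$. The neighborhood and the bound do not depend on $K'$.

(ii) Suppose that $K'$ has smooth boundaries and connected complements, and let $\Lambda\subset L$ consist of finitely many segments. If $\eta_n\to0$ and the compact pairs $K_n\subset L$ satisfy
\[
K'\setminus\Lambda_{\eta_n}\subset K_n\subset(K'\cup\Lambda)_{\eta_n},
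\]
then $\cR(\psi K_n,q')\to\cR(\psi K',q')$ in that neighborhood. On finite-dimensional analytic families $(\psi,q')$, all derivatives converge locally uniformly.
\end{lemma}

\begin{proof}
(i) Choose cutoffs $\chi_\nu$ with disjoint compact supports, equal to $1$ near $p_\nu L^\pm$. The diffeomorphism
\[
\Theta=\id+\sum_\nu\chi_\nu\,(p'_\nu\psi^\pm p_\nu^{-1}-\id)
\]
carries the valves at $q$ to the deformed valves at $q'$. The Piola transform $\Theta^*u=\det(D\Theta)\,D\Theta^{-1}u\circ\Theta$ is an automorphism of $H$. It turns the scalar product into $\langle A_\Theta\cdot,\cdot\rangle$, where $A_\Theta$ is analytic in $\Theta\in C^2$ and $A_\id=I$.

Write $v_a^\nu=\curl\alpha_\nu$ with $\alpha_\nu$ polynomial. The field $\tilde u_a=\sum_\nu\curl(\chi_\nu D\Theta^\top\alpha_\nu\circ\Theta)$ depends analytically on $(\psi,q')$ and equals $\Theta^*v_a^\nu$ on $p_\nu L^\pm$. Let $P$ be the orthogonal projection onto the fields that vanish on the copies of $K'$. Then
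\begin{equation}\label{neumann}
\Theta^*u_a=\tilde u_a-\sum_{j\ge0}\big(P(I-A_\Theta)P\big)^jPA_\Theta\tilde u_a .
\end{equation}
The series converges uniformly in $P$ when $\|I-A_\Theta\|\le1/2$. This proves (i).

(ii) By \eqref{neumann} and Vitali's theorem, it is enough to show that the projections $P_n$ converge strongly to $P$. Weak limits of elements of $P_nH$ lie in $PH$, because segments have measure zero. It remains to approximate each $w\in PH$ by fields that vanish near the copies of $K'\cup\Lambda$. By density \cite[Ch.~III]{Galdi}, we may take $w$ smooth, with compact support disjoint from the valves.

Let $r$ be the distance to the line containing one of the segments. The Poincar\'e homotopy along the perpendiculars to this line gives a smooth $\alpha$ with $\curl\alpha=w$ and $|\alpha|\le Cr$. It vanishes at every point whose perpendicular misses the support of $w$. Take a logarithmic cutoff $\chi(r)$, equal to $1$ for $r<\eta^2$ and to $0$ for $r>\eta$, with $r|\chi'|+r^2|\chi''|\le C/|\ln\eta|$. Then $\|\curl(\chi\alpha)\|^2\le C/|\ln\eta|$. For small $\eta$, the field $w-\curl(\chi\alpha)$ vanishes near the line, near the valves, and near any line already treated. Repeating this for each segment concludes the proof.
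\end{proof}

For a design $K$ we may take $L=K$ and cutoffs that vanish near the hinges. There $u_a=\Theta^*u_a$ is biharmonic, so \eqref{neumann} and interior estimates show that $u_a(x)$ is jointly analytic in $(x,\psi,q')$. The same argument, with a Stokeslet as boundary datum, shows that $G(x,x')-O(x-x')$ is jointly analytic for $x$ and $x'$ near the hinges.

\subsection{Small beads}

Fix $K$ and $q$. Let $B_0$ be a ball about the origin, so small that the balls $g_iB_0$ are disjoint and lie in the region of analyticity just described. For $y,y'\in B_0$, form $K[\eps,\eps']$ as follows: for each $\gamma\in\Gamma$, add to $K^{\kappa(\gamma)}$ the closed ball of center $\gamma y$ and radius $\eps$, and add to $K^{-\kappa(\gamma)}$ the closed ball of center $\gamma y'$ and radius $\eps'$.

Let $\psi_s$ be a family of deformations, polynomial in $x$ and in finitely many parameters $s$, with $\psi_0=\id$. The scallops with valves $\psi_sK[\eps,\eps']$ carry two families of beads, indexed by $m$ and $n$ respectively. Their centers are
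\begin{equation}\label{centers}
z_m=g_i\gamma R_{\sigma_i/2}\psi_s^+(y),\quad
z_n=g_j\gamma' R_{-\sigma_j/2}\psi_s^-(y'),
\end{equation}
where $m=(i,\gamma)$ and $n=(j,\gamma')$.

For a bead $l$ of either family, attached to the valve $\nu$, put $w_a^l=(u_a-v_a^\nu)(z_l)$, where $u_a$ is the flow without beads. After rescaling, the bead tends to an ellipsoid as its radius tends to zero. Let $C_l$ be the translational resistance matrix of this ellipsoid, so that $C_l=6\pi I$ at $s=0$.

\begin{lemma}\label{beads}
If all the centers are distinct, $\cR(\psi_sK[\eps,\eps'],q)$ extends analytically in $(s,q,\eps,\eps')$ across $\eps=\eps'=0$. At $\eps=\eps'=0$,
\begin{equation}\label{first}
\partial_\eps\cR(a,b)=\sum_m w_a^m\cdot C_mw_b^m,
\end{equation}
and likewise for $\eps'$. The mixed derivative $\cK_{y,y'}=\partial_\eps\partial_{\eps'}\cR$ is
\begin{equation}\label{mixed}
\begin{split}
\cK_{y,y'}(a,b)=-\sum_{m,n}\big[&C_mw_a^m\cdot G(z_m,z_n)C_nw_b^n\\
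+\,&C_mw_b^m\cdot G(z_m,z_n)C_nw_a^n\big].
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Write the bead $l$ as $z_l+\eps_l\Theta_l(B)$, where $B$ is the unit ball. The polynomial map $\Theta_l$ can be chosen analytic in $(s,q,\eps_l)$ and equal to the identity at the base point. We extend it to $\R^3$ with a cutoff.

Let $Y$ be the space of divergence-free $H^1$ fields on $B$, and let $\pi:H\to Y$ be the restriction, which is onto. Put $\pi_lw=\pi\Theta_l^*[w(z_l+\eps_l\,\cdot)]$. By scaling, $\pi_l\pi_l^*=\eps_l^{-1}M_l$, where $M_l=\pi A_{\Theta_l}^{-1}\pi^*$ is invertible and analytic in the parameters.

Let $P$ project onto the fields that vanish on the valves without beads. Applying $P$ replaces the kernel $O$ by $G$, so
\[
\pi_lP\pi_{l'}^*=\delta_{ll'}\eps_l^{-1}M_l+G_{ll'} .
\]
Here $G_{ll'}$ is obtained from the kernel $G$ if $l\ne l'$, and from $G-O$ if $l=l'$. Hence it is analytic across zero radii. So is the vector $d_a=(\pi_l(u_a-v_a^\nu))_l$.

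The correction to $u_a$ due to the beads is the element $w\in PH$ of least norm with $(\pi_lw)_l=-d_a$. Since the flows without beads are orthogonal to $PH$, the increase in $\cR(a,b)$ is
\[
\big\langle d_a,(\mathbf M+\boldsymbol\eps\mathbf G)^{-1}\boldsymbol\eps\,d_b\big\rangle,
\]
where $\mathbf M=\operatorname{diag}(M_l)$, $\boldsymbol\eps=\operatorname{diag}(\eps_l)$ and $\mathbf G=(G_{ll'})$. This is analytic, and the operator expands as $\mathbf M^{-1}\boldsymbol\eps-\mathbf M^{-1}\boldsymbol\eps\mathbf G\mathbf M^{-1}\boldsymbol\eps+\cdots$.

Each summand of the first term involves only one radius, so it does not contribute to the mixed derivative. At zero radii, $d_a$ represents the constant fields $w_a^l$, the kernels are constant, and $M_l^{-1}$ induces the form $C_l$ on constant fields. This gives \eqref{first} and \eqref{mixed}.
\end{proof}

The right-hand side of \eqref{first} is analytic for all $y\in B_0$. That of \eqref{mixed} is analytic except where some $z_m$ equals some $z_n$. At $s=0$ these \emph{collisions} form finitely many subspaces of codimension three, whose complement in $B_0\times B_0$ is connected.

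\subsection{Generic designs}

Let $\mathcal F$ be the countable set of symmetric pairs of polynomial vector fields with rational coefficients. It is dense among smooth symmetric pairs. For a function $f$ of the design put
\[
\partial_hf(K)=\frac{d}{ds}\Big|_{s=0}f\big((\id+sh)K\big).
\]
For each $N\ge1$, cover $SE(3)^N$ by countably many analytic charts, and use the angles $\sigma_i$ as the remaining coordinates. In such a chart, consider the parameter $\zeta=(q,\lambda,E,E')$, with $\lambda\in V^*\simeq\R^{6N}$ and $E,E'\in\mathbb S$.

Let $\cA$ be the algebra over $\mathbb Q$ of functions of $(K,\zeta)$ generated by the coordinates of $\lambda,E,E'$, by $1/\det(\cR|_V)$, and by the entries of all the matrices $\partial_{h_1}\cdots\partial_{h_j}\partial_q^\beta\cR$ with $h_i\in\mathcal F$. It is countable and stable under $\partial_h$ for $h\in\mathcal F$. It contains $\lambda(X)$ for every bracket $X$ of the fields $X_i$.

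For fixed $\zeta$, each $\Phi\in\cA$ is a rational function of finitely many derivatives in $(s,q)$, at $s=0$, of $\cR(\psi_sK,q)$, where
\begin{equation}\label{comp}
\psi_s=(\id+s_jh_j)\circ\dots\circ(\id+s_1h_1).
\end{equation}
Thus $\Phi$ is also defined for non-smooth valves, and Lemmas~\ref{thin} and~\ref{beads} apply to it. If $\cK$ is a symmetric matrix depending on $(s,q)$, we write $d\Phi[\cK]$ for the first-order change of this rational function when $\cR$ is perturbed by $\cK$.

\begin{lemma}\label{generic}
The designs $K$ with the following three properties form a residual set $\cG$.

(G1) For every $N$, every chart and every $\zeta$, the gradients $(\partial_hf(K,\zeta))_{h\in\mathcal F}$ of the functions $f\in\cA$ that vanish at $(K,\zeta)$ span a finite-dimensional space.

(G2) An analytic function on a connected open set that vanishes on a nonempty open piece of $\partial K^+$ or $\partial K^-$ is zero.

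(G3) An isometry that carries $K^\iota$ onto $K^{\iota'}$, where $\iota,\iota'\in\{+,-\}$, is an element $\gamma\in\Gamma$ with $\iota'=\kappa(\gamma)\iota$.
\end{lemma}

\begin{proof}
(G1) Let $r=\dim\zeta+1$. Choose $f_1,\dots,f_r\in\cA$, $h_1,\dots,h_r\in\mathcal F$ and an integer $n$. Consider the pairs $(K,\zeta)$ such that
\[
f_1=\dots=f_r=0,\qquad|\det(\partial_{h_j}f_i)|\ge1/n,
\]
the scallops are at least $1/n$ apart, and $\zeta$ lies in the $n$-th set of a compact exhaustion. Their projection on the space of designs is closed.

Suppose it contains a neighborhood of some $K$, and hence $K_\mu=(\id+\sum\mu_jh_j)K$ for all small $\mu\in\R^r$. By compactness, $\det\partial_\mu f(K_\mu,\zeta)\ne0$ at the corresponding points $(\mu,\zeta)$ when $\mu$ is small. These points therefore lie on a manifold of dimension $r-1$, whose projection cannot cover an open subset of $\R^r$. So the closed set is nowhere dense. Every design violating (G1) belongs to one of these countably many sets.

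(G2) A smooth surface on which a nonzero analytic function vanishes has an analytic piece: consider a derivative of least order that does not vanish identically on it. In some rational box the surface is then the graph of a function with $|\partial^\beta f|\le n^{|\beta|+1}\beta!$ for all $\beta$. For a given box and $n$, this holds only on a nowhere dense set of designs, because a small symmetric bump violates one of the inequalities in a stable way.

(G3) The group $\Gamma$ acts freely on a dense open part of $\partial K^+\sqcup\partial K^-$. Near two points of that part lying in different orbits, the surface can be perturbed independently. Congruence of the $4$-jets at two points is a semialgebraic condition of codimension $11$, since it equates twelve coefficients up to $O(2)$. Pairs of points depend on four parameters. By multijet transversality \cite{GG}, generically no such pair has congruent jets.

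An isometry as in (G3) must then send each point of $\partial K^\iota$ into its own orbit. Hence $\partial K^\iota$ is covered by the affine subspaces on which the isometry agrees with some $\gamma$ satisfying $\iota'=\kappa(\gamma)\iota$. A closed smooth surface does not lie in finitely many planes, so one of these subspaces is $\R^3$.
\end{proof}

\subsection{From smooth valves to beads}

Valves with beads are far from $K$ in the $C^\infty$ topology. They are nevertheless joined to $K$ by a path along which the hydrodynamics hardly changes, and relations can be continued along this path.

\begin{proposition}\label{persist}
Let $K\in\cG$ and fix $\zeta$. There are $f_1,\dots,f_r\in\cA$ with the following property. For every $\Phi\in\cA$ vanishing at $(K,\zeta)$, there are constants $c_i$ such that
\begin{equation}\label{regular}
d\Phi[\cK_{y,y'}]-\sum_{i=1}^rc_i\,df_i[\cK_{y,y'}]
\end{equation}
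extends analytically to all $(y,y')\in B_0\times B_0$.
\end{proposition}

\begin{proof}
We omit $\zeta$ from the notation. Let $\mathcal I$ be the set of elements of $\cA$ that vanish at $K$. By (G1), choose $f=(f_1,\dots,f_r)$ in $\mathcal I$ whose gradients form a basis for those of $\mathcal I$. Choose $h_1,\dots,h_r\in\mathcal F$ such that $\Delta=\det(\partial_{h_j}f_i)$ is nonzero at $K$. If $r=0$, set $\Delta=1$. Put $\omega_\mu=\id+\sum\mu_jh_j$.

\emph{Step 1: near $K$, the equations $f=0$ imply all the others.} Let $\Delta_{ij}$ be the cofactors of the matrix $(\partial_{h_j}f_i)$. For a smooth symmetric field $w$ define
\[
D_w\Phi=\Delta\,\partial_w\Phi-\sum_{i,j}\Delta_{ij}\,\partial_wf_i\,\partial_{h_j}\Phi .
\]
Then $D_wf_i\equiv0$. By the choice of $f$, it follows that $D_h\mathcal I\subset\mathcal I$ for $h\in\mathcal F$.

Let $K_\tau$ be a smooth symmetric deformation of $K_0=K$, with Eulerian velocity $w_\tau$, along which $f(K_\tau)=0$. We claim that $\Phi(K_\tau)=O(\tau^n)$ for all $\Phi\in\mathcal I$ and all $n$. This is clear for $n=1$. If it holds for $n$, then $D_h\Phi(K_\tau)=O(\tau^n)$ for $h\in\mathcal F$. The Taylor coefficients in $\tau$ depend continuously on $h\in C^\infty$, so the same is true for every smooth symmetric $h$. Expanding $w_\tau$ in powers of $\tau$ gives
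\[
\Delta(K_\tau)\frac{d}{d\tau}\Phi(K_\tau)=D_{w_\tau}\Phi(K_\tau)=O(\tau^n),
\]
which proves the claim for $n+1$.

\emph{Step 2: continuation inside thin tubes.} Take $y=\delta b^++e$ and $y'=\delta b^-+e'$ in $B_0$, with $\delta>0$ small and $e,e'$ much smaller. Let $\Lambda$ be the symmetric pair generated by the segment $[y,b^++e]$ on the valve $+$ and the segment $[y',b^-+e']$ on the valve $-$. All these segments are parallel to the arms. For a nonempty open set of $(y,y')$ they are pairwise disjoint on each valve, they end inside the valves, and a compact neighborhood $L$ of $K\cup\Lambda$ has disjoint copies. Fix such $y,y'$.

Consider compact pairs $K'$ with $K\setminus\Lambda_\eta\subset K'\subset K\cup\Lambda_\eta$. By Lemma~\ref{thin}, as $\eta\to0$ the maps $\mu\mapsto f(\omega_\mu K')$ converge in $C^1$ near $0$ to $\mu\mapsto f(\omega_\mu K)$, uniformly in $K'$. We can thus fix a small ball in $\R^r$, and then $\eta$, so that each of these maps has exactly one zero $\mu(K')$ in the ball, and this zero is nondegenerate. We also take $\eta$ so small that the tubes forming $\Lambda_\eta$ are disjoint and contained in $L$.

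For a symmetric diffeomorphism $\varphi$ compactly supported in $\Lambda_\eta$, set
\[
\Psi(\varphi)=\Phi\big(\omega_{\mu(\varphi K)}\varphi K\big).
\]
The maps $\omega_\mu$ and \eqref{comp} are polynomial. Lemma~\ref{thin}(i) and the implicit function theorem therefore show that $\Psi$ is analytic along every straight segment of such diffeomorphisms. By Step 1, $\Psi$ vanishes on the segments issuing from $\id$, and so on a $C^1$ neighborhood of $\id$.

If $\Psi$ vanishes near one point of a convex $C^1$ ball of diffeomorphisms, it vanishes on the whole ball. The set where $\Psi$ vanishes locally is thus open and closed. Hence $\Psi(\varphi)=0$ whenever $\varphi$ is isotopic to $\id$ through symmetric diffeomorphisms supported in $\Lambda_\eta$.

\emph{Step 3: growing the beads.} Let $\eps,\eps'>0$ be small and let $\eta_n\to0$. Take a tiny ball about $b^++e$, inside $K^+$. Slide it along its segment to $y$, and dilate it to radius $\eps$. This can be done by an isotopy supported within distance $\eta_n$ of the union of the segment and the final ball. Do the same for $y'$, and extend by symmetry.

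The resulting pairs $\varphi_nK$ satisfy the hypothesis of Lemma~\ref{thin}(ii) with $K'=K[\eps,\eps']$. Passing to the limit in $\Psi(\varphi_n)=0$, we find that $f$ and $\Phi$ both vanish at $\omega_{\mu(\eps,\eps')}K[\eps,\eps']$, where $\mu(\eps,\eps')=\mu(K[\eps,\eps'])$. By Lemma~\ref{beads}, $\mu(\eps,\eps')$ extends analytically to the origin, where it vanishes.

\emph{Step 4: the mixed derivative.} Choose $c_i$ so that $\tilde\Phi=\Phi-\sum c_if_i$ satisfies $\partial_{h_j}\tilde\Phi(K)=0$ for all $j$. Apply $\partial_\eps\partial_{\eps'}$ at the origin to
\[
\tilde\Phi\big(\omega_{\mu(\eps,\eps')}K[\eps,\eps']\big)=0 .
\]
The term containing $\partial_\eps\partial_{\eps'}\mu$ drops out. What remains is \eqref{regular}, plus terms built from $\partial_\eps\mu$, $\partial_{\eps'}\mu$ and derivatives of the first variations \eqref{first}. The vectors $\partial_\eps\mu$ and $\partial_{\eps'}\mu$ are themselves linear in such derivatives. All the additional terms are therefore analytic on $B_0\times B_0$. The identity holds on an open set of $(y,y')$, and hence on the connected complement of the collisions.
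\end{proof}

\section{The Lie brackets}

We now let two beads on opposite valves of the first scallop approach each other. Their distance depends on $q$ only through $\sigma_1$, and each derivative in $\sigma_1$ strengthens the singularity.

\begin{proposition}\label{nonzero}
Let $K\in\cG$ and $N\ge1$, and fix $\zeta=(q,\lambda,E,E')$. Assume that $\sigma_1\ne\sigma_i$ for $i\ne1$, and that either all the angles are distinct or $|\Gamma_q|=|\Gamma|$. Let $a,b$ be nonzero $\Gamma_q$-invariant generalized velocities with $d\sigma_1(b)=0$. Suppose that the functions $\Phi_k\in\cA$ satisfy, at $(K,\zeta)$,
\begin{equation}\label{symbol}
d\Phi_k[\cK]=\pm(\partial_{\sigma_1}^k\cK)(a,b)+\cdots,
\end{equation}
where the dots stand for a linear combination of $q$-derivatives of entries of $\cK$, each of order less than $k$ in $\sigma_1$. Then $\Phi_k(K,\zeta)\ne0$ for all large $k$.
\end{proposition}

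\begin{proof}
We use the frame of the first scallop as spatial coordinates. Put
\[
W_a=u_a-\tfrac12\big(v_a^{(1,+)}+v_a^{(1,-)}\big),\quad M=\operatorname{sym}(W_a\otimes W_b).
\]
For $\gamma\in\Gamma$ let $M_\gamma(x)=\gamma M(\gamma x)\gamma$, which is defined on $\gamma\Omega$. Note that $M_\gamma=M$ for $\gamma\in\Gamma_q$.

Let $k_0$ bound the total order of the derivatives of $\cR$ occurring in the functions $f_i$ of Proposition~\ref{persist}. Suppose that $\Phi_k(K,\zeta)=0$ for some $k>k_0$.

\emph{Step 1: $\mathsf T=\sum_{\gamma\in\Gamma}M_\gamma$ vanishes near the hinge.} Let $y'\to R_{\sigma_1}y$. By \eqref{centers}, two beads can collide in the limit only if they belong to the same scallop $i$. If $y$ avoids finitely many planes, a collision also requires $\gamma'\gamma=R_{\sigma_1-\sigma_i}$. The only rotation about the hinge axis in $\Gamma$ is $I$, so $\gamma=\gamma'$ and $i=1$. Fix such a $y$ off the hinge axis, and put
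\[
x=R_{\sigma_1/2}y,\quad z=x-R_{-\sigma_1/2}y',\quad\theta=e_3\times x\ne0 .
\]

Since $O$ is equivariant under orthogonal maps, the singular terms of \eqref{mixed} are entries of $O(z)$ multiplied by analytic functions. The vector $z$ depends on $q$ only through $\sigma_1$, and $\partial_{\sigma_1}z=\theta+O(|z|)$. Also $v_b^{(1,+)}=v_b^{(1,-)}$, because $d\sigma_1(b)=0$. Hence \eqref{symbol} gives
\[
d\Phi_k[\cK_{y,y'}]=\mp72\pi^2\,\mathsf T(x):(\theta\cdot\nabla)^kO(z)+O(|z|^{-k}).
\]
On the other hand $df_i[\cK_{y,y'}]=O(|z|^{-1-k_0})$, so Proposition~\ref{persist} bounds the left-hand side by $C|z|^{-k}$. The leading term is homogeneous of degree $-k-1$ in $z$, and must vanish identically.

It follows that $\mathsf T(x):O(z)$ is a polynomial along each line parallel to $\theta$ that misses the origin. It tends to zero at infinity, so it is zero. This means $(\operatorname{tr}\mathsf T)I+\mathsf T=0$ at $x$, that is, $\mathsf T(x)=0$. By continuity, $\mathsf T=0$ on $B_0$.

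\emph{Step 2: an element $\gamma\in\Gamma$ with $\gamma\Omega=\Omega$ belongs to $\Gamma_q$.} This is immediate if $|\Gamma_q|=|\Gamma|$, so assume that the angles are distinct. The isometry $\gamma$ permutes the valves. By (G3), for each $i$ there are indices $j_\pm$ and elements $\gamma_\pm\in\Gamma$ with
\[
\gamma g_iR_{\pm\sigma_i/2}=g_{j_\pm}\gamma_\pm R_{\pm\sigma_{j_\pm}/2}.
\]
Evaluating at $0$ gives $j_+=j_-=j$, because the hinges are distinct. Comparing the two equations gives $\gamma_-\gamma_+=R_{\sigma_i-\sigma_j}$. Hence $j=i$ and $\gamma\in g_i\Gamma g_i^{-1}$.

\emph{Step 3: $M$ is a polynomial.} By Step 1 there is a minimal nonempty set $A\subset\Gamma$ such that $\sum_{\gamma\in A}M_\gamma$ is a polynomial near $0$. It is then a polynomial on the component $U$ of $\bigcap_{\gamma\in A}\gamma\Omega$ that contains $0$. For $x\in\partial U$, the set $A(x)=\{\gamma\in A:x\in\partial(\gamma\Omega)\}$ is nonempty. Choose $x$ for which it has the fewest elements.

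Suppose that $A(x)\ne A$, and let $\gamma_0\in A(x)$. Take a small connected neighborhood $\mathcal O$ of $x$ that lies in $\gamma\Omega$ for $\gamma\in A\setminus A(x)$, and whose intersections with $\gamma_0\Omega$ and with $\partial(\gamma_0\Omega)$ are connected. By the choice of $x$, we have $A(x')=A(x)$ for all $x'\in\partial U\cap\mathcal O$. Thus $U$ has no boundary point in $\gamma_0\Omega\cap\mathcal O$, and $U\cap\mathcal O=\gamma_0\Omega\cap\mathcal O$. So $\partial U\cap\mathcal O$ is an open piece of $\partial(\gamma\Omega)$ for each $\gamma\in A(x)$.

On this piece $\sum_{\gamma\in A(x)}M_\gamma$ agrees with a polynomial, by the no-slip condition. This sum also extends analytically to $\mathcal O$, since it equals a polynomial minus the remaining terms. By (G2) it is a polynomial on $\mathcal O$, and hence on $U$. This contradicts the minimality of $A$.

Therefore $A(x)=A$ at every point of $\partial U$. Then $U$ is open and closed in each connected set $\gamma\Omega$ with $\gamma\in A$, so these sets coincide. By Step 2, $A$ lies in one coset of $\Gamma_q$. All the terms $M_\gamma$, $\gamma\in A$, are then equal, and $M$ is a polynomial on $\Omega$.

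\emph{Step 4: the contradiction.} For large $|x|$, the flows $u_a$ and $u_b$ are convergent sums of derivatives of $O$. Each summand is homogeneous of negative degree and equals $|x|$ times a rational function. In $M$, the homogeneous terms coming from $u_a\otimes u_b$ are therefore rational. Those coming from a flow multiplied by an affine field are $|x|$ times rational.

All terms of negative degree in $M$ must cancel, and $|x|$ is not a rational function. Hence $\operatorname{sym}(u_a\otimes u_b)=0$ near infinity. A symmetrized product vanishes only if one factor does. By analyticity, $u_a$ or $u_b$ vanishes throughout $\Omega$, and the boundary conditions give $a=0$ or $b=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Nagano's theorem we may first move the hinges slightly. In case (i) we make all the angles distinct. In case (ii) we use $X_1$ to make $\sigma_1$ different from the other angles. We claim that the vectors $\ad_{X_1}^kX_2(q)$, $k\ge1$, then span $V\cap T_q\Sigma(q)$.

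If they do not, some nonzero $\xi$ in this space is $\cR$-orthogonal to all of them. Take $\lambda=\cR(\xi,\cdot)|_V$. The functions $\Phi_k=\lambda(\ad_{X_1}^kX_2)$ belong to $\cA$, and all vanish at $(K,\zeta)$.

When $\cR$ is perturbed by $\cK$, the variation $\delta X_i\in V$ is determined by $\cR(\delta X_i,\cdot)=-\cK(X_i,\cdot)$ on $V$. The terms of order $k$ in the variation of $\ad_{X_1}^kX_2$ are
\[
\partial_{X_1}^k\delta X_2-\partial_{X_1}^{k-1}\partial_{X_2}\delta X_1,
\]
with the directions frozen at $q$. Since $d\sigma_1(X_1)=1$ and $d\sigma_1(X_2)=0$, we obtain
\begin{equation}\label{lead}
d\Phi_k[\cK]=-(\partial_{\sigma_1}^k\cK)(X_2,\xi)+\cdots .
\end{equation}
The vectors $X_2$ and $\xi$ are nonzero and $\Gamma_q$-invariant. This contradicts Proposition~\ref{nonzero} and proves the claim.

Together with the fields $X_i$ in use, these brackets span the tangent space of $\Sigma(q)$, or of its slice. The Chow--Rashevskii theorem gives the reachable set. To track a path, cut it into short arcs and join the endpoints of each arc inside a small connected neighborhood of it.
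\end{proof}

\section{The energy cost}

Let $d(q_0,q)$ be the infimum of the length $\int\cR(\dot q,\dot q)^{1/2}dt$ over trajectories from $q_0$ to $q$. Since $\cR(\dot q,\dot q)$ is the dissipated power, the infimum of the energy spent in time $T$ is $d(q_0,q)^2/T$. Put
\[
\ell(q)=\max_i|x_i|,\qquad\rho(q)=\min_{i\ne j}|x_i-x_j| .
\]
A configuration is \emph{$\delta$-safe} if distinct scallops are at least $\delta$ apart and every angle is at least $\delta$ from the ends of $J$.

\begin{theorem}[Cost]\label{cost}
Let $\Gamma$ be trivial, $K\in\cG$, $N\ge2$, $q_0\in Q_N$ and $\delta>0$. There is a constant $C$, depending on these data, such that every $\delta$-safe $q$ in the component of $q_0$ satisfies
\[
\frac1C\le\frac{1+d(q_0,q)}{1+\ell(q)+\rho(q)^4}\le C .
\]
The lower bound holds for every design and every $q\in Q_N$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Distant scallops}

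Let $X$ be the control field of an isolated scallop, and let $(c(\sigma),\sigma)$ be one of its trajectories. The frame $\hat g_i=g_ic(\sigma_i)^{-1}$ would stay at rest if scallop $i$ were alone. Its origin $\hat x_i$ is at bounded distance from $x_i$.

Let $U_i(x;\hat g_i,\sigma_i)$ be the flow of scallop $i$, in isolation, at unit hinge rate. It carries no net force or torque. With $z=x-\hat x_i$, the multipole expansion reads
\[
U_i=\frac3{8\pi}\frac{(z\cdot S_iz)\,z}{|z|^5}+O(|z|^{-3}),
\]
where the stresslet $S_i(\sigma_i)\in\mathbb S$ is given by $E:S_i=-\cR(X,E)$. At $z=rn$, with $|n|=1$, the strain is $r^{-3}\mathcal L_nS_i+O(r^{-4})$, where
\[
\mathcal L_nS=\tfrac3{8\pi}\big[Sn\otimes n+n\otimes Sn+(n\cdot Sn)(I-5n\otimes n)\big].
\]
Let $B_j(\sigma_j)E$ be the velocity of $\hat x_j$ when scallop $j$, alone and with its hinge locked, is carried by the flow $E(x-\hat x_j)$.

Write $\hat x_j-\hat x_i=r_{ij}n_{ij}$ with $|n_{ij}|=1$. We claim that, for large $\rho$, the frames $\hat g_j$ rotate at rate $O(\rho^{-3}|\dot\sigma|)$ and
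\begin{equation}\label{far}
\begin{split}
\frac{d\hat x_j}{dt}={}&\sum_{i\ne j}\big[U_i(\hat x_j)+r_{ij}^{-3}B_j\mathcal L_{n_{ij}}S_i\big]\dot\sigma_i\\
&+O(\rho^{-4}|\dot\sigma|).
\end{split}
\end{equation}
To see this, let $\mathcal N\subset H$ consist of the fields that agree with a single rigid velocity on each scallop. The true flow $u$ is orthogonal to $\mathcal N$, and the hinge rates determine its class modulo $\mathcal N$. Therefore
\begin{equation}\label{compare}
\tilde u\perp\mathcal N,\quad\tilde u+w-u\in\mathcal N\quad\Longrightarrow\quad\|u-\tilde u\|\le\|w\| .
\end{equation}

By linearity, suppose that only hinge $i$ moves, at unit rate. For $j\ne i$, let $w_j$ be the field of least norm that makes $U_i+w_j$ rigid on scallop $j$. It is orthogonal to $\mathcal N$, has norm $O(\rho^{-3})$, and is generated by forces on scallop $j$ with zero resultant. Near the other scallops it is thus $O(\rho^{-5})$, together with its derivatives.

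Cutting off these errors and applying \eqref{compare} gives $\|u-U_i-\sum_jw_j\|=O(\rho^{-5})$. By the Sobolev inequality, the norm of $H$ controls the velocities of the valves. Expanding $U_i$ about $\hat x_j$ now proves the claim.

\subsection{The lower bound}

The Sobolev inequality also gives
\begin{equation}\label{coercive}
|\dot x_i|+|\dot\sigma_i|\le C\,\cR(\dot q,\dot q)^{1/2},
\end{equation}
so that $\ell(q)\le\ell(q_0)+C\,d(q_0,q)$.

Next fix $\sigma_*\in J$ and, for large $\rho$, define
\[
\tilde x_j=\hat x_j-\sum_{i\ne j}\int_{\sigma_*}^{\sigma_i}U_i(\hat x_j;\hat g_i,\sigma)\,d\sigma .
\]
This correction removes the leading term of \eqref{far}, and $|d\tilde x_j/dt|\le C\rho^{-3}|\dot\sigma|$. The quantity $\tilde\rho=\min_{i\ne j}|\tilde x_i-\tilde x_j|$ differs from $\rho$ by a bounded amount, and satisfies $|d\tilde\rho^4/dt|\le C|\dot\sigma|$.

Integrate this over the final part of a trajectory on which $\rho$ exceeds a large constant. With \eqref{coercive}, we get $\rho(q)^4\le C(1+d(q_0,q))$, which completes the lower bound.

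\subsection{The upper bound}

Trajectories are reversible, so we may steer $q$ to $q_0$. We first bring the closest pair together, and then send it to collect the others. By \eqref{coercive}, $\ell$ grows during each maneuver by at most a constant times its length.

\emph{The closest pair.} Label the scallops so that $r=r_{12}$ is the smallest of the $r_{ij}$, and let $n=n_{12}$. Let $(\sigma_1,\sigma_2)$ go to a rectangle $\mathcal D\subset J^2$, run around it, and return along the same path, with the other hinges locked.

During this stroke the frames move by $O(r^{-2})$ and turn by $O(r^{-3})$. They can thus be frozen in \eqref{far} with an error $O(r^{-4})$, and then the terms $U_i$ integrate to zero. By Green's formula, $r$ changes by
\begin{equation}\label{stroke}
\pm r^{-3}\iint_{\mathcal D}F\,d\sigma_1d\sigma_2+O(r^{-4}),
\end{equation}
where the sign is set by the orientation of the stroke and
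\[
F=n\cdot B_1'(\sigma_1)\mathcal L_nS_2(\sigma_2)+n\cdot B_2'(\sigma_2)\mathcal L_nS_1(\sigma_1).
\]

We show that $F\not\equiv0$ for every $n$ and all orientations of the two frames, using Proposition~\ref{nonzero} with $N=1$. Define $Y_E\in V$ by $\cR(Y_E+E,V)=0$. This is the motion of a locked scallop in the flow $Ex$.

First let $E\ne0$. The variation of $\cR(X,E)$ under a perturbation $\cK$ is $\cK(X,Y_E+E)$. The functions $\Phi_k=X^k\cR(X,E)$ therefore satisfy \eqref{symbol} with $a=X$ and $b=Y_E+E$, and do not all vanish. So $E:S_2(\sigma)\not\equiv0$, and the values of $S_2$ span $\mathbb S$. Since $\mathcal L_n\ne0$, we can fix $\sigma_2$ such that $\mathcal L_nS_2(\sigma_2)\ne0$. From now on, $E$ denotes this matrix.

If $F(\cdot,\sigma_2)\equiv0$, then $n\cdot B_1'(\sigma)E+E':S_1(\sigma)\equiv0$ for some $E'\in\mathbb S$. Place the origin at $\hat x_1$ and let $\lambda=n\cdot d\hat x_1|_V\ne0$. In the coordinates $(\hat g,\sigma)$ we have $X=\partial_\sigma$. Differentiating the identity $k-1$ times gives
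\[
\lambda(\ad_X^kY_E)-X^{k-1}\cR(X,E')=0\qquad(k\ge1).
\]
As in \eqref{lead}, the left-hand side satisfies \eqref{symbol} with $a=Y_E+E$ and $b=\xi$, where $\xi\in V$ is defined by $\cR(\xi,\cdot)|_V=\lambda$. This contradicts Proposition~\ref{nonzero}, so $F\not\equiv0$.

The directions and orientations form a compact set. Hence there are $c>0$ and finitely many rectangles such that one of them always gives $|\iint F|\ge2c$. By \eqref{stroke}, while $r$ is large, a stroke of bounded length reduces $\min r_{ij}$ by at least $cr^{-3}$. After $O(\rho(q)^4)$ strokes, each applied to the pair that is then closest, we reach a $\delta$-safe configuration with two hinges at bounded distance.

\emph{Collecting the others.} It remains to prove the following statement for $n=2$.

($\mathrm P_n$) For all $\delta,R>0$ there is $C$ such that $d(q_0,q)\le C(1+\ell(q))$ for every $\delta$-safe $q$ in the component of $q_0$ that has $n$ hinges within distance $R$ of one another.

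We argue by descending induction. For $n=N$, the configuration $q$ is the translate by $x_1$ of a configuration in a fixed compact set. By Theorem~\ref{main}, $d$ is finite and continuous on the component, and it is invariant under translations. Splitting $x_1$ into steps of length at most one proves ($\mathrm P_N$).

Now let $2\le n<N$, and let $q'\in Q_n$ be the configuration of the group of $n$ scallops. Up to translation, $q'$ lies in a compact set. Apply Theorem~\ref{main} to the isolated group. By compactness, for a small $\eta>0$, any configuration within $\eta$ of a translate $q'+w$ can be steered to $q'+w+e$, for any unit vector $e$. This can be done with bounded length, inside the translate by $w$ of a fixed compact subset of $Q_n$.

Use the same controls in the presence of the other scallops, with their hinges locked. Let $r$ be the distance from a chosen hinge of the group to the nearest hinge outside it, and let $e$ point toward that hinge. Near the other scallops, the flow of the isolated group is $O(r^{-2}|\dot\sigma|)$, together with its derivatives. Cut it off there, and apply \eqref{compare} and Gronwall's lemma. The group ends within $O(r^{-2})$ of $q'+w+e$, and every other scallop moves and turns by $O(r^{-2})$.

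As long as $r$ exceeds a large constant $R'$, the step can therefore be repeated, and each step reduces $r$ by at least $1/2$. The total disturbance of the other scallops is $O(1/R')$, so the configuration is $\delta/2$-safe after each step. After $O(1+\ell(q))$ steps we have $r\le R'$, and ($\mathrm P_{n+1}$) applies. This proves ($\mathrm P_n$) and completes the proof of Theorem~\ref{cost}. \qed

\section{Conclusions}

For generic smooth valves in an unbounded Stokes fluid, the failure of controllability in the scallop theorem is confined to a single scallop. Two or more identical scallops can approximate every collision-free motion that preserves their common symmetries, whatever their distances. When no symmetry is imposed on the valves, two hinges suffice for any number of scallops, and one hinge never does.

In that case the cost also has a simple form. The weak far-field coupling is paid for only once, by the closest pair. After two scallops have met they travel like an ordinary swimmer, and can fetch the rest along a trajectory whose length is proportional to the distance.

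The results hold for a residual set of designs, which comes arbitrarily close to any given design within its symmetry class. They do not certify a prescribed shape, such as a pair of exact spheroids, and they provide neither explicit constants nor a bound on the length of the brackets. We leave these questions open.

\end{document}
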